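\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,natbib,enumerate}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\lkonv}{\stackrel{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{\bf An elementary proof of the limit theorems for subgroup testing in change-plane models}
\author{Claude}
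\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the weighted average of the squared score test statistic (WAST), which \citet{Liu24a} proposed for detecting a change plane. Their main theorem identifies its null limit, with the baseline parameter estimated, as a shifted weighted sum of chi-squared variables. A short proof is given of this theorem and of its two companions, on local alternatives and on the parametric bootstrap. The estimated parameter is handled by a net at a single scale, and all three limits come from one calculation of a characteristic function. Chaining, Donsker theorems, limit theory for U-statistics and likelihood expansions are not used, either directly or through citations. The null and local limits are obtained under weaker assumptions than the original ones. For the bootstrap, two conditions that were left tacit are stated, and examples show that neither can be dropped.
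\end{abstract}

\noindent{\it Keywords:} Covering numbers; Estimated parameters; Parametric bootstrap; Subgroup detection

\section{Introduction}\label{sec:intro}

Subgroup analysis asks whether a covariate or a treatment acts in the same way throughout a population. In a change-plane model the candidate subgroups are the two sides of a hyperplane $Z\trans\theta=0$, and a vector $\beta$ records how their regression coefficients differ. Two standard models show what the scores look like.

\begin{example}\label{ex:qr}{\bf Quantile regression.}
The $\tau$th conditional quantile of $Y$ is $\tX\trans\alpha+X\trans\beta\,\one(Z\trans\theta\ge0)$, where $X$ is a subvector of $\tX$. Put
\[
\psi_0(V,\alpha)=\{\one(Y\le\tX\trans\alpha)-\tau\}X,\qquad
\psi_1(V,\alpha)=\{\one(Y\le\tX\trans\alpha)-\tau\}\tX .
\]
\end{example}

\begin{example}{\bf Generalized linear model.}
The same linear form is the canonical parameter of an exponential family with cumulant function $c$. Put
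\[
\psi_0(V,\alpha)=\{Y-c'(\tX\trans\alpha)\}X,\qquad
\psi_1(V,\alpha)=\{Y-c'(\tX\trans\alpha)\}\tX .
\]
\end{example}

Given independent copies $V_1,\dots,V_n$ of $V=(Y,\tX,X,Z)$, one wishes to test
\[
H_0:\beta=0\quad\text{versus}\quad H_1:\beta\ne0 .
\]
At $\beta=0$ the score for $\alpha\in\Theta_\alpha\subseteq\R^r$ is $\psi_1(V,\alpha)$, and the score for $\beta\in\R^p$ is
\[
\psi(V,\alpha,\theta)=\one(Z\trans\theta\ge0)\,\psi_0(V,\alpha),\qquad\theta\in\Theta_\theta\subseteq\R^q .
\]
We work in the generalized estimating equation (GEE) framework of \citet{Liu24a}. There $\psi_0$ and $\psi_1$ are any measurable functions, with values in $\R^p$ and $\R^r$, such that
\begin{equation}\label{gee}
\E\psi_1(V,\alpha)=0\quad\text{and}\quad\E\psi(V,\alpha,\theta)=0\ \text{ for all }\theta
\end{equation}
when $H_0$ holds with baseline parameter $\alpha$.

Since $\theta$ is not identified under $H_0$, the score must be maximized over $\theta$ \citep{Davies77,Fan17} or averaged over it \citep{AP94}. The WAST is an average. \citet{Liu24a} derived its null limit from the maximal inequalities of \citet{CCK14} and the limit theorem for degenerate U-statistics \citep[Section~5.5.2]{Serfling80}. They then reworked the proof of the latter theorem twice, for local alternatives and for the bootstrap. \citet{Liu24b} treated a robust variant, also by U-statistics.

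The closest general result is that of \citet{dWR87} on integrated squares of sample means with estimated parameters, extended by \citet{CMO20}. These authors assume a linear expansion of the estimator and moment bounds on local suprema of the increments, neither of which is among the hypotheses here. \citet{Esc06} studied integrated squares of residual processes indexed by half-spaces. \citet{Gregory77} obtained limits of degenerate U-statistics under local alternatives, and \citet{Beran97} and \citet{GR08} analyzed the parametric bootstrap through contiguous laws. The shortest route we know through this literature quotes the uniform-entropy Donsker theorem \citep[Theorem~2.5.2]{vdVW96}, which is proved by chaining, and adds local asymptotic normality and Le Cam's third lemma for the two companion theorems.

Two observations make this machinery unnecessary. First, a crude bound already places the estimator within a negative power of $n$ of its target. On so small a neighborhood a loss of $\sqrt{\log n}$ does no harm, so a net at one scale can replace chaining. Second, the null law, the local alternatives and the relevant bootstrap laws all have densities $1+n^{-1/2}s_n$ relative to the null law, with $s_n$ bounded in $L^2$. One calculation covers all of them.

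The individual devices are classical, and we claim only the proof assembled from them. The squared-norm form of the statistic follows \citet{dWR87}, and the orthogonalized score goes back to \citet{Neyman59}. Inequality \eqref{net} is the textbook one-step discretization bound \citep[Chapter~5]{Wainwright19}; \citet[Chapter~II]{Pollard84} also treats shrinking classes by a single approximation. Lemma~\ref{lem:limit} is a variant of Gregory's theorem, and the use of deterministic parameter sequences for the bootstrap is as in \citet{Beran97}. Everything needed from these sources is proved below.

Section~\ref{sec:stat} defines the statistic and states the three theorems. Section~\ref{sec:examples} examines the assumptions through examples, which the proofs do not use, and Section~\ref{sec:conclusion} concludes. The assumptions are listed in the Appendix, and the proofs follow in Appendix~A.

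\section{Test Statistics}\label{sec:stat}

We begin with notation. Let $P$ be the null law of $V$, with baseline parameter $\alpha_0$. Let $\Pn$ be the empirical measure and $\Gn=\sqrt n(\Pn-P)$. For a probability measure $Q$, write $Qu=\int u\,dQ$ and $\|u\|_Q=(Qu^2)^{1/2}$; an estimator appearing in $u$ is held fixed in this integral. The Euclidean norm is $\|\cdot\|$, and $N(\epsilon,\cF,\|\cdot\|_Q)$ is the least number of balls of radius $\epsilon$ that cover $\cF$. Constants $C$ do not depend on $n$ and may change from line to line.

\subsection{Preliminaries}

Fix a probability density $w$ on $\Theta_\theta$. Let $\cH$ be the Hilbert space of square-integrable functions $\Theta_\theta\to\R^p$, with inner product $\langle a,b\rangle_w=\int a(\theta)\trans b(\theta)w(\theta)\,d\theta$ and norm $\|\cdot\|_w$. We regard $\psi_\alpha(v)=\psi(v,\alpha,\cdot)$ as an element of $\cH$ and write $\psi_{1,\alpha}(v)=\psi_1(v,\alpha)$. With
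\[
K(\theta)=\frac{\partial P\psi(\cdot,\alpha,\theta)}{\partial\alpha\trans}\bigg|_{\alpha=\alpha_0},\qquad
J=\bigg(\frac{\partial P\psi_{1,\alpha}}{\partial\alpha\trans}\bigg|_{\alpha=\alpha_0}\bigg)^{-1},
\]
define the orthogonalized score
\[
g_\alpha(v)=\psi_\alpha(v)-K(\cdot)J\psi_{1,\alpha}(v)\in\cH,\qquad g=g_{\alpha_0}.
\]
Then $Pg=0$ by \eqref{gee}, and the mean of $g_\alpha$ is insensitive to $\alpha$ to first order.

\begin{lemma}\label{lem:orth}
Suppose that Assumptions (A1)--(A5) of the Appendix are satisfied. As $\alpha\to\alpha_0$,
\[
\|Pg_\alpha\|_w=o(\|\alpha-\alpha_0\|)\quad\text{and}\quad P\|g_\alpha-g\|_w^2\to0 .
\]
\end{lemma}

\subsection{Weighted average of squared score test statistic}

Let $\ha$ be a measurable root of $\Pn\psi_{1,\alpha}=0$. More generally, it is enough that
\begin{equation}\label{root}
\sqrt n\,\Pn\psi_{1,\ha}=o_p(1)\quad\text{under }P .
\end{equation}
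The WAST is
\[
T_n=\frac1{n(n-1)}\sum_{i\ne j}\int_{\Theta_\theta}\psi(V_i,\ha,\theta)\trans\psi(V_j,\ha,\theta)\,w(\theta)\,d\theta .
\]
Adding and subtracting the terms with $i=j$ gives
\begin{equation}\label{norm}
(n-1)T_n=\|\sqrt n\,\Pn\psi_{\ha}\|_w^2-\Pn\|\psi_{\ha}\|_w^2 .
\end{equation}

\subsection{Asymptotic analysis}

Define the kernel and the centering constant by
\[
h(v,v')=\langle g(v),g(v')\rangle_w,\qquad\mu_0=P\|g\|_w^2-P\|\psi_{\alpha_0}\|_w^2 .
\]
These are the $h$ and $\mu_0$ of \citet{Liu24a}. Indeed, put $H=\int J\trans K(\theta)\trans K(\theta)Jw(\theta)\,d\theta$ and $K_i=\int J\trans K(\theta)\trans\psi(V_i,\alpha_0,\theta)w(\theta)\,d\theta$. Expanding the inner products gives their formulas
\begin{align*}
h(V_i,V_j)={}&\langle\psi_{\alpha_0}(V_i),\psi_{\alpha_0}(V_j)\rangle_w-\psi_1(V_i,\alpha_0)\trans K_j-K_i\trans\psi_1(V_j,\alpha_0)\\
&+\psi_1(V_i,\alpha_0)\trans H\psi_1(V_j,\alpha_0),\\
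\mu_0={}&-2\E[\psi_1(V_1,\alpha_0)\trans K_1]+\E[\psi_1(V_1,\alpha_0)\trans H\psi_1(V_1,\alpha_0)] .
\end{align*}

Let $\lambda_j$ be the nonzero eigenvalues of the integral operator with kernel $h$ on $L^2(P)$, with orthonormal eigenfunctions $\phi_j$. This operator is $AA^*$, where $A:\cH\to L^2(P)$ is given by $Ae=\langle g(\cdot),e\rangle_w$. The squared Hilbert--Schmidt norm of $A$ is $P\|g\|_w^2$, which is finite by (A4) and (A5). The singular value decomposition of $A$ therefore provides orthonormal $e_j\in\cH$ such that
\begin{equation}\label{svd}
g(v)=\sum_j\lambda_j^{1/2}\phi_j(v)e_j\ \text{ for $P$-almost all }v,\qquad\sum_j\lambda_j=P\|g\|_w^2<\infty .
\end{equation}
Here $\lambda_j>0$, and $P\phi_j=0$ because $Pg=0$. Let $N_1,N_2,\dots$ be independent standard normal variables. The main theorem is the following.

\begin{theorem}\label{thm:null}
Suppose that Assumptions (A1)--(A5) are satisfied. Under $H_0$,
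\[
nT_n-\mu_0\lkonv\zeta=\sum_j\lambda_j(N_j^2-1),
\]
and $\E e^{\iu t\zeta}=\prod_j(1-2\iu t\lambda_j)^{-1/2}e^{-\iu t\lambda_j}$.
\end{theorem}

For the remaining theorems, let $V$ have density $f(v;\alpha,\beta,\theta)$, and write $f_0=f(\cdot;\alpha_0,0,\theta_0)$ for the density of $P$.

\begin{theorem}\label{thm:alt}
Suppose that Assumptions (A1)--(A6) are satisfied. If the sample is drawn from $f(\cdot;\alpha_0,n^{-1/2}\xi,\theta_0)$ with $\xi$ fixed, then
\[
nT_n-\mu_0\lkonv\zeta_1=\sum_j\lambda_j\{(N_j+\mu_{aj})^2-1\},
\]
where $\mu_{aj}=P[\phi_j\,\xi\trans\partial\log f(\cdot;\alpha_0,0,\theta_0)/\partial\beta]$, and
\[
\E e^{\iu t\zeta_1}=\prod_j(1-2\iu t\lambda_j)^{-1/2}\exp\bigg(-\iu t\lambda_j+\frac{\iu t\lambda_j\mu_{aj}^2}{1-2\iu t\lambda_j}\bigg).
\]
\end{theorem}

\begin{remark}
These are Theorems~1 and~2 of \citet{Liu24a}. The last formula is printed there with $\mu_{aj}$ in place of $\mu_{aj}^2$. That is a misprint: $\mu_{aj}$ changes sign with $\phi_j$, and their proof also arrives at normal variables with means $\mu_{aj}$.
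\end{remark}

\subsection{Computation of critical value}

Given the data, draw $V_1^*,\dots,V_n^*$ independently from $f(\cdot;\ha,0,\theta_0)$. Let $T_n^*$ be the WAST of this sample, with $\alpha$ estimated afresh by the same rule, and let $\Pr^*$ denote probability given the data.

\begin{theorem}\label{thm:boot}
Suppose that Assumptions (A1)--(A5) and (A7) are satisfied and that $h$ is not almost everywhere zero. Under $H_0$,
\[
\sup_{x\in\R}\big|{\Pr}^*(nT_n^*\le x)-\Pr(nT_n\le x)\big|\stackrel{p}{\longrightarrow}0 .
\]
\end{theorem}

This is Theorem~3 of \citet{Liu24a} with two conditions made explicit: the kernel is nonzero, and the bound in (A7) is uniform over directions. The next section shows that the statement is false if either is omitted.

\section{Role of the Assumptions}\label{sec:examples}

We first return to Example~\ref{ex:qr}. Suppose that $\E\|\tX\|^3<\infty$ and that the conditional density of $Y$ given the covariates is at most $M$. Each increment $d$ in (A3) is bounded by $\|\tX\|$, and it vanishes unless $Y$ lies between $\tX\trans\alpha$ and $\tX\trans\alpha_0$. Hence
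\[
|Pd|+Pd^2\le M\,\E(\|\tX\|^2+\|\tX\|^3)\,\|\alpha-\alpha_0\|,
\]
and (A3) holds. The original assumption asks for $Pd^2=O(\|\alpha-\alpha_0\|^2)$. That fails already for $\tX=1$ when $Y$ has a positive continuous density.

In the two examples below, $Z=1$ and $\Theta_\theta=[0,1]$, so that $\psi=\psi_0$. Assumptions (A1)--(A5) hold in both, also in their original form.

\medskip\noindent{\bf A zero kernel.}
Let $Y$ be Bernoulli with mean $\alpha$, let $\alpha_0=1/4$, and let $\psi_0=\psi_1=\alpha-Y$. Then (A7) holds, $\ha=\bar Y$ and $g=0$. By \eqref{norm}, $(n-1)T_n=-\bar Y(1-\bar Y)$. The event $(n-1)T_n\le-3/16$ is thus $1/4\le\bar Y\le3/4$, and its probability tends to $1/2$. Its bootstrap probability is $\Phi\{4\sqrt{n/3}\,(\bar Y-1/4)\}+o_p(1)$, with $\Phi$ the standard normal distribution function. This is asymptotically uniform on $(0,1)$, so the bootstrap fails.

\medskip\noindent{\bf A bound that depends on the direction.}
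Let $U\in\{0,1\}^2$ have independent coordinates and mean $\alpha\in[0,1]^2$, with $\alpha_0=(1/2,1/2)$. Let $Y$ be symmetric, integer-valued and independent of $U$. Take $\psi_1=\alpha-U$ and $\psi_0=Y$. Then $\ha=\bar U$, and
\[
nT_n=\frac1{n-1}\sum_{i\ne j}Y_iY_j\lkonv\mathrm{Var}(Y)(N_1^2-1).
\]
Let $\pi_0$ be a positive symmetric mass function on the integers with all moments and variance $\sigma^2$. Choose symmetric mass functions $\pi_1,\pi_2,\dots$ with variances at least $2\sigma^2$ that differ from $\pi_0$ only on disjoint finite sets. For instance, exchange the masses at $\pm a_k$ and $\pm b_k$, with $b_k$ much larger than $a_k$. The probability of $nT_n\le-\sigma^2$ tends to $0$ under $\pi_0$. Under $\pi_k$ its limit is at least $\Pr(N_1^2\le1/2)>1/2$.

We now choose increasing sample sizes $n_k$ and smooth functions $\eta_k:\R^2\to[0,1]$ whose supports, seen from $\alpha_0$, occupy disjoint compact sets of directions. At every stage less than a third of the circle will be occupied. The direction of $\ha-\alpha_0$ is asymptotically uniform, so for large $n_k$ it is defined and unoccupied with probability at least $1/2$. Take $n_k$ so large that also $\Pr(n_kT_{n_k}\le-\sigma^2)>1/2$ under $\pi_k$. Let $\eta_k$ equal $1$ at the finitely many values of $\ha$ with unoccupied direction, and let it vanish outside sufficiently small discs around them.

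Give $Y$ the mass function $\pi_0+\sum_k\eta_k(\alpha)(\pi_k-\pi_0)$. The density of $V$ is then smooth in $\alpha$ at each point, and \eqref{gee} holds. Along each ray from $\alpha_0$ at most one term of the sum is active, so the bound in (A7) holds with $b_1$ a constant that depends on the ray. Yet at $n=n_k$, with probability at least $1/2$, the bootstrap draws $Y$ from $\pi_k$. It therefore fails at $x=-\sigma^2$.

\section{Conclusion}\label{sec:conclusion}

The limit theory of the WAST reduces to one expansion under the null hypothesis (Lemma~\ref{lem:expand}) and one limit calculation under nearby laws (Lemma~\ref{lem:limit}). A local alternative shifts the mean of the orthogonalized score to first order, and a local change of the baseline parameter does not. This accounts for the difference between Theorems~\ref{thm:alt} and~\ref{thm:boot}.

The indicator form of $\psi$ is never used. Theorems~\ref{thm:null} and~\ref{thm:alt} therefore also cover the statistic for multiple change planes in \citet[Appendix~C.3]{Liu24a}, on stacking the scores and taking the product weight. Like its original, Theorem~\ref{thm:boot} concerns independent draws from the fitted density and makes no claim about the wild bootstrap.

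\section*{Appendix}

Besides \eqref{gee} and \eqref{root}, the proofs use the following assumptions.

\begin{enumerate}[({A}1)]
\item For every sequence $\alpha_n\in\Theta_\alpha$, $P\psi_{1,\alpha_n}\to0$ implies $\alpha_n\to\alpha_0$.

\item The maps $\alpha\mapsto P\psi_{1,\alpha}$ and, for each $\theta$, $\alpha\mapsto P\psi(\cdot,\alpha,\theta)$ are differentiable at $\alpha_0$.

\item Call $d$ an \emph{increment at $\alpha$} if it is a coordinate of $\psi_{1,\alpha}-\psi_{1,\alpha_0}$, or of $\psi(\cdot,\alpha,\theta)-\psi(\cdot,\alpha_0,\theta)$ for some $\theta$. There is a constant $L$ such that, for $\alpha$ near $\alpha_0$, every increment at $\alpha$ satisfies $|Pd|+Pd^2\le L\|\alpha-\alpha_0\|$.

\item Each of the $p+r$ coordinates of $\psi$ and $\psi_1$ defines a class $\cF_j$ of functions of $v$ as $(\alpha,\theta)$ varies. Each class is pointwise measurable, meaning that its members are pointwise limits of sequences from one countable subclass. It has a measurable envelope $F_j$ with $PF_j^3<\infty$. For some $C_0$, all $0<\epsilon\le1$ and all finitely supported probability measures $Q$,
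\[
N(\epsilon\|F_j\|_Q,\cF_j,\|\cdot\|_Q)\le(e/\epsilon)^{C_0}.
\]

\item The inverse defining $J$ exists, and $K(\theta)$ is bounded in $\theta$.

\item There are $\delta>0$ and $b\in L^2(P)$, which may depend on $\xi$, such that
\[
|\xi\trans\partial f(v;\alpha_0,t\xi,\theta_0)/\partial\beta|\le b(v)f_0(v),\qquad0\le t\le\delta .
\]

\item There are $\delta>0$ and functions $b_1(\cdot,\xi_1)$, indexed by the unit vectors $\xi_1\in\R^r$, such that $\sup_{\xi_1}Pb_1(\cdot,\xi_1)^2<\infty$ and
\[
|\xi_1\trans\partial f(v;\alpha_0+t\xi_1,0,\theta_0)/\partial\alpha|\le b_1(v,\xi_1)f_0(v),\qquad0\le t\le\delta .
\]
\end{enumerate}

Each of (A1)--(A6) follows from the assumption with the same number in \citet{Liu24a}, where a null sequence $r_n$ plays the part of $t$. That paper asks for two continuous derivatives in (A2), for $Pd^2\le L\|\alpha-\alpha_0\|^2$ in (A3), and for fourth moments in (A4). Assumption (A7) is their domination condition, read uniformly in the direction. Their further moment conditions in (A6) and (A7), which involve the scores, the eigenfunctions and $\partial h/\partial\alpha$, are not needed.

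\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A\quad Proof of Theorems}

\noindent{\bf Proof of Lemma \ref{lem:orth}.}
For fixed $\theta$, the map $\alpha\mapsto(Pg_\alpha)(\theta)$ vanishes at $\alpha_0$, and its derivative there is $K(\theta)-K(\theta)JJ^{-1}=0$. By (A3) and (A5), both $\|(Pg_\alpha)(\theta)\|$ and $P\|(g_\alpha-g)(\theta)\|^2$ are $O(\|\alpha-\alpha_0\|)$ uniformly in $\theta$. The first claim follows by dominated convergence in $\theta$, and the second by integration against $w$. \hfill$\square$

\bigskip
Let $\cF=\{0\}\cup\bigcup_j\cF_j$ and $F=\max_jF_j$, and put
\[
\cD=\{u-u',\ |u-u'|:u,u'\in\cF\},\qquad\cD_n=\{d\in\cD:Pd^2<n^{-1/3}\}.
\]
Thus $\cF\subseteq\cD$, and every $d\in\cD$ satisfies $|d|\in\cD$ and $|d|\le2F$.

\begin{lem}\label{lem:net}
Suppose that Assumption (A4) is satisfied. Under $H_0$,
\[
\sup_{d\in\cD}|\Pn d-Pd|=o_p(n^{-1/3})\quad\text{and}\quad\sup_{d\in\cD_n}\big(\Pn d^2+|\Gn d|\big)=o_p(1).
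\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:net}.}
Let $\cE$ be $\cD$ or $\cD_n$. By (A4) and dominated convergence, the suprema below can be taken over a countable subset of $\cE$. Let $(V_i')$ be an independent copy of the sample, let $(\varepsilon_i)$ be independent random signs, and put $R(d)=n^{-1/2}\sum_i\varepsilon_id(V_i)$. By Jensen's inequality and the symmetry between $V_i$ and $V_i'$,
\[
\E\sup_{\cE}|\Gn d|\le\E\sup_{\cE}\Big|n^{-1/2}\sum_i\varepsilon_i\{d(V_i)-d(V_i')\}\Big|\le2\,\E\sup_{\cE}|R(d)| .
\]

Fix the sample, and apply (A4) with $Q=\Pn$ and $\epsilon=1/(4n)$. Forming differences squares the size of the resulting cover of $\cF$ and doubles its radius. Absolute values do not increase distances, and moving the centers into $\cE$ doubles the radius again. We obtain $d_1,\dots,d_m\in\cE$, with $\log(2m)\le C\log n$, such that each $d\in\cE$ has $\|d-d_k\|_{\Pn}\le\|F\|_{\Pn}/n$ for some $k$. For that $k$, the Cauchy--Schwarz inequality gives $|R(d)-R(d_k)|\le n^{-1/2}\|F\|_{\Pn}$.

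Let $\sigma=\sup_{\cE}\|d\|_{\Pn}$. For $t>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
\[
\exp\Big(t\,\E_\varepsilon\max_k|R(d_k)|\Big)\le\sum_k\E_\varepsilon\big(e^{tR(d_k)}+e^{-tR(d_k)}\big)\le2m\,e^{t^2\sigma^2/2}.
\]
Optimizing over $t$ yields $\E_\varepsilon\max_k|R(d_k)|\le\sigma\sqrt{2\log(2m)}$. Hence
\begin{equation}\label{net}
\E\sup_{\cE}|\Gn d|\le C\sqrt{\log n}\;\E\sup_{\cE}\|d\|_{\Pn}+Cn^{-1/2}.
\end{equation}

With $\cE=\cD$, this shows that $\E\sup_{\cD}|\Pn d-Pd|\le C\sqrt{(\log n)/n}$, which proves the first claim. For $d\in\cD_n$ we have $|d|\in\cD$ and $P|d|<n^{-1/6}$, so the same bound gives $\E\sup_{\cD_n}\Pn|d|\le Cn^{-1/6}$. Since $d^2\le n^{1/12}|d|+n^{-1/12}(2F)^3$, it follows that
\[
\E\sup_{\cD_n}\Pn d^2\le Cn^{-1/12}.
\]
Now \eqref{net} with $\cE=\cD_n$ gives $\E\sup_{\cD_n}|\Gn d|\le Cn^{-1/24}\sqrt{\log n}\to0$. \hfill$\square$

\begin{lem}\label{lem:expand}
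Suppose that Assumptions (A1)--(A5) are satisfied. Under $H_0$, $\ha-\alpha_0=O_p(n^{-1/2})$ and
\[
nT_n-\mu_0=\sum_j\lambda_j\{(\Gn\phi_j)^2-1\}+o_p(1).
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:expand}.}
By \eqref{root} and the first part of Lemma~\ref{lem:net}, $P\psi_{1,\ha}=o_p(n^{-1/3})$. So $\ha$ is consistent by (A1). Since $JP\psi_{1,\alpha}=\alpha-\alpha_0+o(\|\alpha-\alpha_0\|)$, with probability tending to one
\begin{equation}\label{rate}
\|\ha-\alpha_0\|\le2\|JP\psi_{1,\ha}\| .
\end{equation}
Thus $\ha-\alpha_0=o_p(n^{-1/3})$. By (A3), with probability tending to one all increments at $\ha$ belong to $\cD_n$. The second part of Lemma~\ref{lem:net} applies to them uniformly in $\theta$, and shows that
\begin{equation}\label{equi}
\|\Gn(\psi_{1,\ha}-\psi_{1,\alpha_0})\|+\|\Gn(g_{\ha}-g)\|_w+\Pn\|\psi_{\ha}-\psi_{\alpha_0}\|_w^2=o_p(1).
\end{equation}
In particular $\sqrt nP\psi_{1,\ha}=-\Gn\psi_{1,\alpha_0}+o_p(1)=O_p(1)$, and \eqref{rate} gives $\ha-\alpha_0=O_p(n^{-1/2})$.

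Next, in $\cH$,
\[
\sqrt n\,\Pn\psi_{\ha}=\Gn g+\Gn(g_{\ha}-g)+\sqrt nPg_{\ha}+K(\cdot)J\sqrt n\,\Pn\psi_{1,\ha}.
\]
The last three terms are $o_p(1)$ by \eqref{equi}, Lemma~\ref{lem:orth} and \eqref{root}, respectively. The first is $O_p(1)$ because $\E\|\Gn g\|_w^2=P\|g\|_w^2$. Also $\Pn\|\psi_{\ha}\|_w^2=P\|\psi_{\alpha_0}\|_w^2+o_p(1)$, by \eqref{equi} and the law of large numbers. Substituting in \eqref{norm}, we find that $T_n=o_p(1)$ and
\[
nT_n-\mu_0=\|\Gn g\|_w^2-P\|g\|_w^2+o_p(1).
\]
By \eqref{svd} and Parseval's identity, this is the stated expansion. \hfill$\square$

\begin{lem}\label{lem:limit}
Suppose that Assumptions (A1)--(A5) are satisfied. Let $V_1,\dots,V_n$ be independent with density $1+n^{-1/2}s_n$ relative to $P$, where $Ps_n^2\le B<\infty$ and $P(s_n\phi_j)\to a_j$ for each $j$. Then
\[
nT_n-\mu_0\lkonv\sum_j\lambda_j\{(N_j+a_j)^2-1\}.
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:limit}.}
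Let $Q_n$ be the law of the sample; $\Gn$ remains centered at $P$. Since $Ps_n=0$, the density $dQ_n/dP^n$ has second moment $(1+Ps_n^2/n)^n\le e^B$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{transfer}
Q_n(S)^2\le e^BP^n(S)\quad\text{for every event }S.
\end{equation}
The expansion in Lemma~\ref{lem:expand} therefore holds under $Q_n$ as well.

For $u=\sum_{j\le k}t_j\phi_j$, we have $Pu=0$ and $\E_{Q_n}e^{\iu\Gn u}=(1+z_n/n)^n$, where
\[
z_n=nP\big(e^{\iu u/\sqrt n}-1-\iu u/\sqrt n\big)+P\big[s_n\sqrt n\,(e^{\iu u/\sqrt n}-1)\big].
\]
By dominated convergence, the first term tends to $-Pu^2/2$, and $\sqrt n(e^{\iu u/\sqrt n}-1)\to\iu u$ in $L^2(P)$. Hence $z_n\to\sum_{j\le k}(\iu t_ja_j-t_j^2/2)$. By L\'evy's continuity theorem, $(\Gn\phi_j)_{j\le k}$ converges in law under $Q_n$ to $(N_j+a_j)_{j\le k}$.

It remains to bound the tails of the two series. Under $P^n$ each $(\Gn\phi_j)^2$ has mean one, so Markov's inequality and \eqref{transfer} give, for $\epsilon>0$,
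\[
\sup_nQ_n\Big(\sum_{j>k}\lambda_j|(\Gn\phi_j)^2-1|>\epsilon\Big)^2\le\frac{2e^B}{\epsilon}\sum_{j>k}\lambda_j\longrightarrow0\quad\text{as }k\to\infty .
\]
The limiting series converges absolutely almost surely, since $a_j^2\le B$ and $\sum_j\lambda_j<\infty$. Letting $n\to\infty$ and then $k\to\infty$ proves the lemma. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:null}.}
Take $s_n=0$ in Lemma~\ref{lem:limit}. The characteristic function follows from independence and the case $a=0$ of the Gaussian integral
\begin{equation}\label{cf}
\E e^{\iu t(N_1+a)^2}=(1-2\iu t)^{-1/2}\exp\{\iu ta^2/(1-2\iu t)\}.
\end{equation}
\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:alt}.}
Let $f_n=f(\cdot;\alpha_0,n^{-1/2}\xi,\theta_0)$. By (A6) and the mean value theorem, $|f_n-f_0|\le n^{-1/2}bf_0$ for large $n$. So $f_n=(1+n^{-1/2}s_n)f_0$ with $|s_n|\le b$. By the definition of the derivative, $s_n\to\xi\trans\partial\log f(\cdot;\alpha_0,0,\theta_0)/\partial\beta$ wherever $f_0>0$. Dominated convergence gives $P(s_n\phi_j)\to\mu_{aj}$. Now apply Lemma~\ref{lem:limit} and \eqref{cf}. \hfill$\square$

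\bigskip
\noindent{\bf Proof of Theorem \ref{thm:boot}.}
Let $\alpha_n=\alpha_0+O(n^{-1/2})$ be any deterministic sequence in $\Theta_\alpha$. By (A7) and the mean value theorem, for large $n$ we have $f(\cdot;\alpha_n,0,\theta_0)=(1+n^{-1/2}s_n)f_0$ with $Ps_n^2$ bounded. The equations \eqref{gee} at $\alpha_n$ give $P[(1+n^{-1/2}s_n)g_{\alpha_n}]=0$. Hence
\[
P(s_ng)=P[s_n(g-g_{\alpha_n})]-\sqrt nPg_{\alpha_n}\longrightarrow0\quad\text{in }\cH,
\]
by Lemma~\ref{lem:orth} and the Cauchy--Schwarz inequality. Taking the inner product with $e_j$ shows that $P(s_n\phi_j)\to0$. By Lemma~\ref{lem:limit}, $nT_n-\mu_0\lkonv\zeta$ for samples from $f(\cdot;\alpha_n,0,\theta_0)$, just as under $P$.

Because $h$ is nonzero, $\zeta$ has the independent summand $\lambda_1(N_1^2-1)$ with $\lambda_1>0$. Its distribution function is therefore continuous, and distribution functions that converge to it do so uniformly. Let $\Delta_n(\alpha)$ be the supremum distance between the distribution functions of $nT_n$ under $f(\cdot;\alpha,0,\theta_0)$ and under $f_0$. We have shown that $\Delta_n(\alpha_n)\to0$ for every sequence as above, so
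\[
\sup_{\|\alpha-\alpha_0\|\le Mn^{-1/2}}\Delta_n(\alpha)\to0\quad\text{for every }M .
\]
Since $\ha-\alpha_0=O_p(n^{-1/2})$ by Lemma~\ref{lem:expand}, $\Delta_n(\ha)\to0$ in probability, which is the assertion. \hfill$\square$

\end{document}
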